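# Mean-Square Stabilizability of Linear Plants by Sequence-Based Control with I.I.D. Delays and Dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which linear plants can be stabilized in mean square when input sequences of fixed length $N$ are sent to an actuator that uses the newest sequence it has received, and applies zero when that sequence runs out. State measurements are exact but suffer i.i.d. dropouts. The sequences suffer i.i.d. delays and dropouts with an arbitrary known distribution. We show that stabilizability is equivalent to one Riccati inequality, whose order is the number of unstable modes, and that the condition is the same with and without acknowledgments. If the unstable modes are fully actuated, it reduces to a scalar test. If, in addition, no measurements are lost and a sequence can fail to arrive in time, the critical squared spectral radius is the positive root of an explicit polynomial of degree $N$.

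## I. Introduction

In a *Networked Control System* (NCS), commands may reach the actuator late, out of order, or not at all. *Sequence-based control* (SBC) responds by placing tentative inputs for $N$ time steps in every packet. The actuator keeps the newest packet and reads off the entry for the current time. Quevedo and Jurado [1] studied this architecture with i.i.d. sensor dropouts, i.i.d. actuation delays and no acknowledgments, for one particular way of filling the packets. Their model invites a question about the architecture itself: *which plants can be stabilized through this buffer by any controller at all, and does the absence of acknowledgments shrink that class?* The difficulty is that each packet overwrites its predecessors, yet must be composed before their fate is decided.

With acknowledgments, the optimal sequence-based LQG controller is known [2]. It involves coupled Riccati recursions, one for each age of the buffer, of order about $n+pN^2/2$ for a plant with $n$ states and $p$ inputs. The work closest to our question is [3], which gives sufficient conditions for bounded cost, separate sufficient conditions for unbounded cost, and bounds on the least stabilizing $N$. Constant-gain designs without acknowledgments are treated in [4], and [5] gives a sufficient matrix inequality for uncertain delay distributions. Exact conditions of the order of the plant are available for packets that carry a single input. They cover dropouts [6], dropouts with a constant delay [7], [8], and random delays when the actuator adds up whatever arrives [9].

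The present work answers the question for all linear plants, all $N$ and all delay distributions. Theorem 1 gives a necessary and sufficient Riccati inequality with one unknown of order at most $n$. Necessity holds even for controllers that are told all past states and arrivals, whereas sufficiency needs no acknowledgments. Theorem 2 solves the inequality for fully actuated plants. It also shows that the stability condition of [1] cannot be retained for delayed packets, even if the controller is redesigned; see Remark 2.

Several ingredients have precedents. Our change of state is a stochastic relative of Artstein's reduction [10], and probabilistic descriptions of inputs still in transit appear in [11]. The orthogonality argument is in the spirit of Hoeffding's decomposition [12] and uses the recursion that defines Boolean cumulants [13]. Shaping the input so that the plant reveals whether it was applied goes back at least to [14].

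*Notation.* We write $|x|$ for the Euclidean norm and $\|x\|=(\mathbf E|x|^2)^{1/2}$. The pseudoinverse of $M$ is $M^\dagger$, and inequalities between symmetric matrices refer to the semidefinite order. Terms with a negative time index are omitted from sums, and $0/0=0$. Identities between random variables hold almost surely.

## II. NCS Architecture

The plant is

$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad x\in\mathbb R^n,\ u\in\mathbb R^p. \tag{1}$$

**Assumption 1.** All eigenvalues of $A$ have modulus at least one.

This entails no loss of generality. For any other plant, the results apply to its unstable part. The stable part needs no attention, because our controllers also bound $\|u(k)\|$. We denote the spectral radius of $A$ by $\varrho$.

*1) Network Effects and Buffering.* We use the network of [1]. If $\gamma(k)=1$, the controller receives $x(k)$ and sends a packet $\vec u(k)\in\mathbb R^{Np}$ with entries $u(k;k),\dots,u(k+N-1;k)$. The packet arrives at time $k+\tau(k)$, where $\tau(k)\in\mathbb N_0\cup\{\infty\}$. If $\gamma(k)=0$, nothing is received or sent, and $\tau(k)=\infty$. With

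$$T(k)=\max\{\ell\ge0:\ell+\tau(\ell)\le k\},\qquad \max\emptyset=-\infty,$$

the plant input is

$$u(k)=\begin{cases}u(k;T(k))&\text{if }T(k)>k-N,\\ 0&\text{otherwise.}\end{cases} \tag{2}$$

**Assumption 2.** The pairs $\omega(k)=(\gamma(k),\tau(k))$ are i.i.d., and the process $\omega$ is independent of $(x(0),w)$. Moreover, $\Pr\{\gamma(k)=1\}=q$ and $\Pr\{\tau(k)=i\mid\gamma(k)=1\}=p_i$ for $i\in\mathbb N_0\cup\{\infty\}$.

Both assumptions are in force throughout. We put

$$r_i=1-p_0-\dots-p_i,\qquad b_i=q(1-r_i),\qquad b=[b_0\ \cdots\ b_{N-1}]^\top .$$

*2) Sequence-Based Controllers.* It is convenient to define $\vec u(k)$ at every $k$, as the packet that is sent if $\gamma(k)=1$. Let $\mathcal F_k$ be the $\sigma$-field generated by $x(0)$ and by $w(\ell)$, $\gamma(\ell)$ and $\min\{\tau(\ell),k-\ell\}$ for $\ell<k$. It records all arrivals before time $k$, but not the fate of packets still in transit.

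**Definition 1.** A controller is *informed* if each $\vec u(k)$ is $\mathcal F_k$-measurable. It is *UDP-like* if each packet it sends is a function of the states received so far and their time stamps.

Every UDP-like controller is informed. Controllers of either kind may be non-linear and may depend on $q$ and the $p_i$.

## III. NCS Design Model

For $0\le s\le k\le j+1$, let $\pi^j_{s,k}$ be the probability, given $\mathcal F_k$, that none of the packets $s,\dots,k-1$ arrives by time $j$. Explicitly,

$$\pi^j_{s,k}=\mathbf 1\{T(k-1)<s\}\prod_{\substack{s\le\ell<k\\ \gamma(\ell)=1}}\frac{r_{j-\ell}}{r_{k-1-\ell}}. \tag{3}$$

For $j-N+1\le k\le j+1$, define the *fallback input*

$$\tilde u(j;k)=\sum_{s=j-N+1}^{k-1}\big(\pi^j_{s+1,k}-\pi^j_{s,k}\big)\,u(j;s). \tag{4}$$

This is the conditional mean of the input that would be applied at time $j$ if nothing were sent from time $k$ onwards. In particular, $\tilde u(j;j+1)=u(j)$ and $\tilde u(j;j-N+1)=0$. Times $s$ with $\gamma(s)=0$ have weight zero in (4).

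As the new input we take the deviation $v(j;k)=u(j;k)-\tilde u(j;k)$, stacked into $\vec v(k)$ in the same way as $\vec u(k)$. As the new state we take

$$\chi(k)=x(k)+\sum_{i=0}^{N-1}A^{-1-i}B\,\tilde u(k+i;k),\qquad \chi(0)=x(0). \tag{5}$$

To describe its dynamics, define $Z^j_{s,k}$ recursively in $k$ by

$$\pi^j_{s,k}=\sum_{m=s+1}^{k}Z^j_{s,m}\,\pi^j_{m,k},\qquad s<k\le j+1. \tag{6}$$

Each $Z^j_{s,k}$ is a bounded, $\mathcal F_k$-measurable function of $\omega(s),\dots,\omega(k-1)$. Let $\mathcal H_m$ be generated by $\mathcal F_m$ and all $\omega(\ell)$ with $\ell\ge m$.

**Lemma 1.**

(a) If $s<m<k\le j+1$, then $\mathbf E\{Z^j_{s,k}\mid\mathcal H_m\}=0$.

(b) For $i,i'\ge m-1$, the moments $D_m(i,i')=\mathbf E\{Z^i_{0,m}Z^{i'}_{0,m}\}$ are determined by

$$R_{0,m}(i,i')=\sum_{l=1}^mD_l(i,i')R_{l,m}(i,i'),\qquad R_{s,m}(i,i')=\prod_{\ell=s}^{m-1}\Big(1-q+q\,\frac{r_{i-\ell}\,r_{i'-\ell}}{r_{m-1-\ell}}\Big). \tag{7}$$

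*Proof:* See Appendix A.

For $1\le m\le N$, let $\zeta_m(s)\in\mathbb R^N$ have the entries

$$\zeta_{m,i}(s)=\begin{cases}1-Z^{s+i}_{s,s+1}&\text{if }m=1,\\ -Z^{s+i}_{s,s+m}&\text{if }2\le m\le i+1,\\ 0&\text{if }m>i+1,\end{cases}\qquad 0\le i<N,$$

and set

$$\Gamma_m(s)=\big[\zeta_{m,0}(s)A^{m-1}B\quad \zeta_{m,1}(s)A^{m-2}B\quad\cdots\quad \zeta_{m,N-1}(s)A^{m-N}B\big].$$

These variables are independent of $\mathcal F_s$. Their distribution does not depend on $s$, which we drop inside expectations. We have $\mathbf E\zeta_1=b$, and (7) gives the matrices $C_m=\mathbf E\{\zeta_m\zeta_m^\top\}$:

$$C_1(i,i')=D_1(i,i')+b_i+b_{i'}-1,\qquad C_m(i,i')=D_m(i,i')\quad(m\ge2,\ \ i,i'\ge m-1).$$

All other entries are zero.

**Lemma 2.** For any choice of packets,

$$\chi(k+1)=A\chi(k)+\sum_{m=1}^N\Gamma_m(k+1-m)\,\vec v(k+1-m)+w(k). \tag{8}$$

Suppose further that the controller is informed, $x(0)$ is deterministic and $w=0$. Let $M(k)$ be the second-moment matrix of $[\chi(k)^\top\ \vec v(k)^\top]^\top$. Then

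$$\mathbf E\{\chi(k+1)\chi(k+1)^\top\}=\sum_{m=1}^N\mathbf E\{G_mM(k+1-m)G_m^\top\}, \tag{9}$$

where $G_1=[A\ \ \Gamma_1]$ and $G_m=[0\ \ \Gamma_m]$ for $m\ge2$.

*Proof:* See Appendix B.

Although packets overwrite one another, (9) contains no correlations between decisions taken at different times. This is why the buffer contents need not be carried as additional states.

## IV. Stabilizability Analysis

Define

$$\bar B=\mathbf E\Gamma_1=\big[b_0B\ \ b_1A^{-1}B\ \cdots\ b_{N-1}A^{1-N}B\big],\qquad \Upsilon(P)=\sum_{m=1}^N\mathbf E\{\Gamma_m^\top P\,\Gamma_m\}.$$

Block $(i,i')$ of $\Upsilon(P)$ equals $\sum_mC_m(i,i')(A^{m-1-i}B)^\top PA^{m-1-i'}B$.

**Theorem 1.** Under Assumptions 1 and 2, the following are equivalent.

(i) For $w=0$ and each $x(0)\in\mathbb R^n$, some informed controller achieves $\|x(k)\|\to0$.

(ii) There is an $n\times n$ matrix $P>0$ such that

$$P>A^\top PA-A^\top P\bar B\,\Upsilon(P)^\dagger\bar B^\top PA. \tag{10}$$

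(iii) There are a UDP-like controller and constants $\kappa<\infty$ and $\beta\in(0,1)$ such that, for all $x(0)$, $w$ and $k$,

$$\|x(k)\|+\|u(k)\|\le\kappa\Big(\beta^k\|x(0)\|+\sup_j\|w(j)\|\Big). \tag{11}$$

If (10) holds, a bound of the form (11) is also achieved by the informed linear controller

$$\vec v(k)=L\chi(k),\qquad L=-\Upsilon(P)^\dagger\bar B^\top PA. \tag{12}$$

*Proof:* See Appendix C.

We call the NCS *stabilizable* when these statements hold. Controller (12) sends the fallback inputs plus a correction proportional to $\chi(k)$. The only quantity it needs from the actuator is $T(k-1)$.

**Remark 1 (Acknowledgments).** The controller in (iii) perturbs the packets of (12) slightly and infers $T(k-1)$ from the received states. The disturbances may be unbounded, so the inference can fail. It does so only when the state is at most a constant multiple of the recent disturbances. The construction uses exact state measurements and may give a large $\kappa$. We do not claim that acknowledgments are irrelevant to performance.

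## V. The Fully Actuated Case

For $z>0$, let

$$\Phi(z)=z\Big(1-b^\top\Big(\sum_{m=1}^Nz^{m-1}C_m\Big)^{\dagger}b\Big).$$

If $r_{N-1}>0$, also define $h_0=1$ and, for $1\le k\le N$, the numbers $h_k$ and $c_k$ by

$$h_k=\frac1{r_0r_1\cdots r_{k-1}},\qquad h_k=\sum_{m=1}^kc_mh_{k-m}. \tag{13}$$

For $q=1$, $1/h_k$ is the stationary probability that the newest packet received is at least $k$ steps old. The series $1-\sum c_my^m$ is the reciprocal of $\sum h_ky^k$. Since $h_k$ is log-convex, the $c_m$ are non-negative by a theorem of Kaluza [15]; Appendix D also yields this fact. As $c_1>0$, there is a unique $z_N>0$ with

$$z_N^N=c_1z_N^{N-1}+c_2z_N^{N-2}+\dots+c_N. \tag{14}$$

**Theorem 2.** Let Assumptions 1 and 2 hold.

(a) The condition $\Phi(\varrho^2)<1$ is necessary for stabilizability. If $\operatorname{rank}B=n$, it is also sufficient.

(b) If $q=1$ and $r_{N-1}>0$, then $\Phi(z)=1/\sum_{m=1}^Nc_mz^{-m}$, and the condition reads $\varrho^2<z_N$.

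*Proof:* See Appendix D.

The coefficient $c_m$ depends only on $p_0,\dots,p_{m-1}$. Thus each additional buffer slot adds one term to the test $\sum_mc_m\varrho^{-2m}>1$ and leaves the other terms unchanged.

**Example 1.** Let the delay be a constant $d\ge1$, with $p_d+p_\infty=1$ and $N=d+1$. The only non-zero data are $b_d=qp_d$, $C_1(d,d)=qp_d^2$ and $C_{d+1}(d,d)=qp_dp_\infty$. The test becomes

$$\varrho^2\Big(1-\frac{q\,p_d}{p_d+p_\infty\varrho^{2d}}\Big)<1 .$$

For $q=1$ this is the known bound $p_\infty<1/(\varrho^{2d+2}-\varrho^{2d}+1)$; cf. [7], [8].

**Corollary 1.** Let $q=1$ and $r_{N-1}>0$.

(a) We have $h_N^{1/N}\le z_N\le1/r_{N-1}$. The second inequality is strict unless $p_1=\dots=p_{N-1}=0$, in which case it is an equality.

(b) If $r_i>0$ for all $i$, then $z_N\to1/p_\infty$ as $N\to\infty$, where $1/0=\infty$.

(c) If a second delay distribution satisfies $0<r_i'\le r_i$ for all $i<N$, then $z_N'\ge z_N$.

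*Proof:* See Appendix E.

By (c), the threshold cannot be raised by discarding packets whose delay exceeds a deadline, or by holding back early packets to remove jitter.

**Remark 2 (The condition of [1]).** Consider $x(k+1)=ax(k)+u(k)$ with $|a|>1$, nominal feedback $u=-ax$, Lyapunov function $x^2$, and $q=1$. The hypothesis of Theorem 1 in the arXiv version of [1] then reads $a^2r_{N-1}<1$. The proof of Lemma 3 there identifies the true state with the state predicted in the packet being used. This can fail when that packet arrived late; compare the notion of prediction consistency in [16].

Indeed, for $p_1=1$ and $N=2$ the hypothesis holds. However, every packet equals $(-ax(k),0)$ and only second entries are applied, so $x(k)=a^kx(0)$.

Moreover, no other controller restores the condition in mean square. Whenever $r_{N-1}>0$ and $p_i>0$ for some $1\le i<N$, the interval $z_N\le a^2<1/r_{N-1}$ is non-empty by Corollary 1(a). These plants satisfy the hypothesis and are not stabilizable.

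## VI. Numerical Study

We take $q=1$ and the delay distribution used in [1], namely $p_0=0.2$, $p_1=p_2=0.25$, $p_3=p_4=0.1$ and $p_5=p_\infty=0.05$. Evaluating (13) and (14) gives the following rounded values.

| $N$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $c_N$ | 1.25 | 0.710 | 3.85 | 22.0 | 290 | 6634 |
| $h_N^{1/N}$ | 1.25 | 1.51 | 1.96 | 2.48 | 3.28 | 4.43 |
| threshold $z_N$ | 1.25 | 1.67 | 2.29 | 2.88 | 3.70 | 4.83 |
| $1/r_{N-1}$ | 1.25 | 1.82 | 3.33 | 5 | 10 | 20 |

The last row would be the threshold if every packet that arrives within the horizon arrived at once. For the plant $x(k+1)=2x(k)+u(k)$, it suggests that $N=4$ suffices. In fact, the least stabilizing length is $N=6$.

## VII. Conclusions

We have characterized the linear plants that SBC of a given length can stabilize in mean square under i.i.d. delays and dropouts. Measuring each packet against the fallback input reduces the problem to a Riccati inequality of the order of the plant. With exact state measurements, acknowledgments do not enlarge the class of stabilizable plants. Correlated delays, noisy measurements and non-linear plants are not covered. For correlated delays, the factorization behind Lemma 1 would need a replacement.

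## Appendix

### A. Proof of Lemma 1

Fix $j$ and omit it from the notation. By independence, $\pi_{s,k}$ is the product over $s\le\ell<k$ of $\Pr\{\ell+\tau(\ell)>j\mid\mathcal F_k\}$, and the $\ell$th factor is a function of $\omega(\ell)$.

Let $s\le m\le k$. The factors with $\ell\ge m$ form $\pi_{m,k}$, which is $\mathcal H_m$-measurable. The product of the others, jointly with $\mathcal F_m$, is independent of $\{\omega(\ell)\}_{\ell\ge m}$. Its conditional mean given $\mathcal H_m$ is therefore the one given $\mathcal F_m$, which is $\pi_{s,m}$ by the tower property. Hence

$$\mathbf E\{\pi_{s,k}\mid\mathcal H_m\}=\pi_{s,m}\,\pi_{m,k}. \tag{15}$$

We prove (a) by induction on $k>m$. By (6),

$$Z_{s,k}=\pi_{s,k}-\sum_{s<l<k}Z_{s,l}\pi_{l,k}.$$

For $l>m$, the factor $\pi_{l,k}$ is $\mathcal H_m$-measurable, so the term has conditional mean zero by the induction hypothesis. For $l\le m$, the factor $Z_{s,l}$ is $\mathcal H_m$-measurable and (15) applies to $\pi_{l,k}$. Thus, by (6),

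$$\mathbf E\{Z_{s,k}\mid\mathcal H_m\}=\Big(\pi_{s,m}-\sum_{s<l\le m}Z_{s,l}\pi_{l,m}\Big)\pi_{m,k}=0 .$$

For (b), taking expectations factor by factor gives $\mathbf E\{\pi^i_{s,m}\pi^{i'}_{s,m}\}=R_{s,m}(i,i')$. Expand both factors of $\pi^i_{0,m}\pi^{i'}_{0,m}$ by (6), with summation indices $l$ and $l'$. If $l<l'$, then $Z^i_{0,l}\pi^i_{l,m}\pi^{i'}_{l',m}$ is $\mathcal H_l$-measurable, so its product with $Z^{i'}_{0,l'}$ has mean zero by (a). The case $l>l'$ is symmetric. For $l=l'$, the $Z$ factors are independent of the $\pi$ factors. This gives (7). ∎

### B. Proof of Lemma 2

Fix $j$ and put $\Theta_{s,k}=1-\sum_{m=s+1}^kZ^j_{s,m}$. We claim that

$$\tilde u(j;k)=\sum_{s=j-N+1}^{k-1}\Theta_{s,k}\,v(j;s). \tag{16}$$

Both sides vanish for $k=\max\{0,j-N+1\}$. Suppose that (16) holds at all earlier times $m<k$. Then $u(j;m)=\sum_{s=j-N+1}^{m}\Theta_{s,m}v(j;s)$. Inserting this into (4) and summing by parts, we find that the coefficient of $v(j;s)$ is

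$$\sum_{m=s}^{k-1}\big(\pi^j_{m+1,k}-\pi^j_{m,k}\big)\Theta_{s,m}=\Theta_{s,k}-\pi^j_{s,k}+\sum_{m=s+1}^kZ^j_{s,m}\pi^j_{m,k}=\Theta_{s,k}.$$

This proves (16). Consequently, for $k\le j<k+N$,

$$\tilde u(j;k+1)-\tilde u(j;k)=v(j;k)-\sum_{s=j-N+1}^{k}Z^j_{s,k+1}v(j;s).$$

Since $\tilde u(k;k+1)=u(k)$ and $\tilde u(k+N;k+1)=0$, equations (1) and (5) give

$$\chi(k+1)=A\chi(k)+w(k)+\sum_{j=k}^{k+N-1}A^{k-j}B\big(\tilde u(j;k+1)-\tilde u(j;k)\big).$$

Combining the last two displays, with $s=k+1-m$ and $j=s+i$, yields (8).

Under the further hypotheses each $\mathcal F_k$ is finite, so all moments exist. Write $\chi(k+1)=\sum_{s=k+1-N}^k\Xi_s$, where

$$\Xi_k=A\chi(k)+\Gamma_1(k)\vec v(k),\qquad \Xi_s=\Gamma_{k+1-s}(s)\vec v(s)\quad(s<k).$$

If $s<s'\le k$, then $\Xi_{s'}$ and $\vec v(s)$ are $\mathcal H_{s'}$-measurable, while $\mathbf E\{\Gamma_{k+1-s}(s)\mid\mathcal H_{s'}\}=0$ by Lemma 1(a). Hence $\mathbf E\{\Xi_s\Xi_{s'}^\top\}=0$. Finally, $(\chi(s),\vec v(s))$ is $\mathcal F_s$-measurable and thus independent of $\Gamma_m(s)$. This gives (9). ∎

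### C. Proof of Theorem 1

For a gain $L$, put $F_1=A+\Gamma_1L$, $F_m=\Gamma_mL$ for $m\ge2$, and $\mathcal T(S)=\sum_m\mathbf E\{F_mSF_m^\top\}$. The adjoint map is

$$\mathcal T^*(P)=A^\top PA+A^\top P\bar BL+L^\top\bar B^\top PA+L^\top\Upsilon(P)L.$$

For $P>0$ we have $\Upsilon(P)\ge\bar B^\top P\bar B$, so $\ker\Upsilon(P)\subseteq\ker\bar B$. Completing the square shows that the least value of $\mathcal T^*(P)$ over $L$ is the right side of (10), attained at the gain in (12). Therefore (ii) holds if and only if $\mathcal T^*(P)<P$ for some $L$ and some $P>0$.

The implication (iii)⇒(i) is immediate.

**(i)⇒(ii).** Run a stabilizing controller from each of the $n$ standard basis vectors. Choose $K\ge1$ so that the sum $\Sigma$ of the $n$ matrices $\mathbf E\{x(K)x(K)^\top\}$ satisfies $\Sigma<I$.

Replace all entries $u(j;k)$ with $j\ge K$ by zero. This leaves $x(K)$ unchanged and makes $\tilde u(j;k)=v(j;k)=0$ for $j\ge K$. Hence $\chi(K)=x(K)$, and $\Gamma_m(s)\vec v(s)=0$ whenever $s+m>K$.

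Let $M$ be the sum of $M(0),\dots,M(K-1)$ over all $n$ runs, and partition it as

$$M=\begin{bmatrix}S&Y^\top\\Y&U\end{bmatrix}\ge0,\qquad S\ge I.$$

Summing (9) over $0\le k<K$ and over the runs gives

$$\sum_{m=1}^N\mathbf E\{G_mMG_m^\top\}=S-I+\Sigma<S.$$

Take $L=YS^{-1}$. The Schur complement inequality $U\ge LSL^\top$ then gives $\mathcal T(S)<S$. Since $\mathcal T$ preserves the semidefinite order and $S>0$, its powers decay geometrically. Thus $P=\sum_{k\ge0}(\mathcal T^*)^k(I)$ is well defined, positive definite, and satisfies $\mathcal T^*(P)=P-I$.

**(ii)⇒(iii).** Let $L$ be as in (12). We may assume that $\|x(0)\|$ and $\bar w=\sup_j\|w(j)\|$ are finite. Below, $\lesssim$ hides constants that depend only on $A$, $B$, $P$, $N$ and the network distribution.

*Step 1: the informed controller without disturbances.* Choose $\beta,\theta\in(0,1)$ with $\sum_m\beta^{-2m}\mathbf E\{F_m^\top PF_m\}\le\theta P$. Apply (12) with $w=0$ and deterministic $x(0)$, and put $\nu_k=\beta^{-2k}\mathbf E\{\chi(k)^\top P\chi(k)\}$. By (9),

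$$\sum_{k=1}^K\nu_k\le\theta\sum_{k=0}^{K-1}\nu_k\quad\text{for every }K.$$

Hence $\nu_k\le\nu_0/(1-\theta)$, that is, $\|\chi(k)\|\lesssim\beta^k|x(0)|$.

*Step 2: deviations from (12).* Consider any informed controller. When $\gamma(k)=0$, the value of $\vec u(k)$ affects neither (2) nor (4), so we may redefine it by (12). Then $\delta(k)=\vec v(k)-L\chi(k)$ is $\mathcal F_{k+1}$-measurable and vanishes when $\gamma(k)=0$.

By (8), $\chi$ obeys the recursion of Step 1 with the additional $\mathcal F_{k+1}$-measurable term

$$e(k)=w(k)+\sum_{m=1}^N\Gamma_m(k+1-m)\,\delta(k+1-m).$$

By linearity,

$$\chi(k)=\Psi(k,0)x(0)+\sum_{j<k}\Psi(k,j+1)e(j),$$

where $\Psi(\cdot,s)$ is the matrix solution of the homogeneous recursion that vanishes before time $s$ and equals $I$ at time $s$. The matrix $\Psi(k,s)$ is independent of $\mathcal F_s$ and distributed as $\Psi(k-s,0)$. Step 1 and the triangle inequality give

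$$\|\chi(k)\|\lesssim\beta^k\|x(0)\|+\sum_{j<k}\beta^{k-1-j}\|e(j)\|.$$

Define

$$\mu(k)=|x(k)|+\sum_{s=k-N+1}^{k-1}\gamma(s)\,|\vec u(s)|.$$

By (5) and (16), $\mu(k)\lesssim|\chi(k)|+\sum_{s=k-2N}^{k-1}|\vec v(s)|$. It follows that

$$\|\mu(k)\|\lesssim\beta^k\|x(0)\|+\sum_{j<k}\beta^{k-1-j}\big(\bar w+\|\delta(j)\|\big). \tag{17}$$

For controller (12) we have $\delta=0$ and $|u(k)|\lesssim\mu(k)$. This proves the last assertion of the theorem.

*Step 3: a UDP-like controller.* Fix $\epsilon\in(0,1]$. Inequality (10) and Assumption 1 force $B\ne0$. We can therefore choose $\vec d=(d_0,\dots,d_{N-1})$ with $|A^{-i}Bd_i|=2^i$. Every non-trivial combination of the vectors $A^{-i}Bd_i$ with coefficients in $\{-1,0,1\}$ has norm at least one.

At a time $k$ with $\gamma(k)=1$, the controller knows $\mu(k)$ and proceeds as follows.

*Decoding.* Let $k'<k$ be the previous time with $\gamma(k')=1$. If there is none, or if $k'\le k-N$, then all fallback inputs in (5) are zero and the controller evaluates (12) exactly.

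Otherwise, a *hypothesis* $\sigma$ assigns to each $j\in[k',k)$ either $-\infty$ or a time $s\in(j-N,k']$ with $\gamma(s)=1$. Put $u(j;-\infty)=0$. The true hypothesis assigns $T(j)$ if $T(j)>j-N$, and $-\infty$ otherwise. With a fixed rule for ties, the controller selects a minimizer of

$$\Big|x(k)-A^{k-k'}x(k')-\sum_{j=k'}^{k-1}A^{k-1-j}B\,u(j;\sigma(j))\Big|. \tag{18}$$

It then evaluates (3)–(5) and (12) with $\sigma(k-1)$ in place of $T(k-1)$.

In either case, call the resulting packet $\vec u^{\,\circ}(k)$. It equals the packet prescribed by (12) unless a false hypothesis was selected.

*Marking.* Call an entry $u(j;s)$ *live at time $k$* if $\gamma(s)=1$ and $s\le k\le j<s+N$. A *test sum at time $k$* is a combination of the vectors $A^{k-j}Bu(j;s)$ over live entries, with coefficients in $\{-1,0,1\}$, in which some entry of $\vec u(k)$ has a non-zero coefficient. The controller sends

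$$\vec u(k)=\vec u^{\,\circ}(k)+2\epsilon\mu(k)\,\iota\,\vec d,$$

where $\iota$ is the least non-negative integer for which all test sums have norm at least $\epsilon\mu(k)$.

Two different values of $\iota$ change a given test sum by at least $2\epsilon\mu(k)$. Each test sum thus excludes at most one value, and $\iota\le3^{N^2}$.

*Step 4: decoding errors.* Whatever hypothesis is selected, $|\vec u(k)|\lesssim\mu(k)$ when $\gamma(k)=1$. Hence, at all times,

$$|u(k)|+|\delta(k)|\lesssim\mu(k),\qquad \mu(k+1)\lesssim\mu(k)+|w(k)|. \tag{19}$$

Unless a false hypothesis is selected at time $k$, we also have $|\delta(k)|\lesssim\epsilon\mu(k)$.

Suppose that a false hypothesis is selected. For the true one, (18) equals $|\sum_{j=k'}^{k-1}A^{k-1-j}w(j)|$. The input sums in (18) for the two hypotheses therefore differ by at most twice this amount.

Let $m$ be the largest time stamp that either hypothesis assigns to a $j$ at which they disagree. Then $k-2N<m\le k'$, and all entries in the difference are live at time $m$. The difference is thus $A^{k-1-m}$ times a test sum at time $m$. Since $A$ is invertible,

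$$\epsilon\mu(m)\lesssim\sum_{j=k'}^{k-1}|w(j)|.$$

Applying (19) at most $2N$ times gives $|\delta(k)|\lesssim\epsilon^{-1}\sum_{j=k-2N}^{k-1}|w(j)|$.

Combining the two cases, we obtain $\|\delta(k)\|\lesssim\epsilon\|\mu(k)\|+\epsilon^{-1}\bar w$. By (17), there is a constant $\kappa_1$, independent of $\epsilon$, such that

$$\|\mu(k)\|\le y(k):=\kappa_1\Big(\beta^k\|x(0)\|+\sum_{j<k}\beta^{k-1-j}\big(\epsilon\|\mu(j)\|+\epsilon^{-1}\bar w\big)\Big).$$

Then $y(k+1)\le(\beta+\kappa_1\epsilon)y(k)+\kappa_1\epsilon^{-1}\bar w$. Choosing $\epsilon<(1-\beta)/\kappa_1$ and using (19) proves (11), with rate $\beta+\kappa_1\epsilon$. ∎

### D. Proof of Theorem 2

For $a\in\mathbb R^N$, let

$$J(z,a)=z\,\mathbf E(1+\zeta_1^\top a)^2+\sum_{m=2}^Nz^m\,\mathbf E(\zeta_m^\top a)^2 .$$

Since $C_1\ge bb^\top$, completing the square gives $\min_aJ(z,a)=\Phi(z)$. We partition gains $L$ into $p\times n$ blocks $L_0,\dots,L_{N-1}$.

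(a) If the NCS is stabilizable, Appendix C provides $L$ and $S>0$ with $\mathcal T(S)<S$. Choose a complex vector $y$ with $y^*A=\lambda y^*$, $|\lambda|=\varrho$ and $y^*Sy=1$. With $a_i=\lambda^{-1-i}y^*BL_iSy$, we have

$$y^*F_1Sy=\lambda(1+\zeta_1^\top a),\qquad y^*F_mSy=\lambda^m\zeta_m^\top a\quad(m\ge2).$$

The Cauchy–Schwarz inequality gives $y^*F_mSF_m^\top y\ge|y^*F_mSy|^2$. Hence

$$1>y^*\mathcal T(S)y\ge J(\varrho^2,\operatorname{Re}a)\ge\Phi(\varrho^2).$$

Conversely, let $\operatorname{rank}B=n$ and $\Phi(\varrho^2)<1$. By continuity, $J(z,a)<1$ for some $a\in\mathbb R^N$ and some $z>\varrho^2$. Choose $P>0$ with $A^\top PA\le zP$, and choose $L_i$ with $BL_i=a_iA^{i+1}$. Then $F_1=(1+\zeta_1^\top a)A$ and $F_m=(\zeta_m^\top a)A^m$ for $m\ge2$. It follows that $\mathcal T^*(P)\le J(z,a)P<P$, so (ii) of Theorem 1 holds.

(b) For $q=1$, the product in (7) equals

$$R_{s,m}(i,i')=h_{m-s}\,\frac{h_{i+1-m}\,h_{i'+1-m}}{h_{i+1-s}\,h_{i'+1-s}} .$$

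By (13), the solution of (7) is

$$D_m(i,i')=c_m\,\frac{h_{i+1-m}\,h_{i'+1-m}}{h_{i+1}\,h_{i'+1}} .$$

In particular $c_m\ge0$. Introduce the invertible triangular change of variables

$$\eta_m=-\sum_{i=m-1}^{N-1}\frac{h_{i+1-m}}{h_{i+1}}\,a_i,\qquad 1\le m\le N,$$

and put $\xi=1+\sum_ia_i$. By (13), $\xi=1-\sum_mc_m\eta_m$.

The variable $1+\zeta_1^\top a$ equals $\xi$ with probability $p_0$, and $\xi+\eta_1/r_0$ with probability $r_0=1/c_1$. Therefore

$$J(z,a)=zp_0\xi^2+zc_1(r_0\xi+\eta_1)^2+\sum_{m=2}^Nz^mc_m\eta_m^2 .$$

Since $c_1(r_0\xi+\eta_1)+\sum_{m\ge2}c_m\eta_m=1$, the Cauchy–Schwarz inequality gives $J(z,a)\ge1/\sum_mc_mz^{-m}$. Equality holds for $\eta_m=z^{-m}/\sum_lc_lz^{-l}$, for which $\xi=0$. ∎

### E. Proof of Corollary 1

(a) Induction in (13), using (14), gives $h_k\le z_N^k$ for $k\le N$. This is the lower bound.

For the upper bound, note that $z_N$ does not depend on $r_i$ for $i\ge N$. We may therefore set $r_i=r_{N-1}$ for those $i$ and extend (13) to all $k$. All $c_m$ are then non-negative, so $h_k\ge\sum_{m=1}^Nc_mh_{k-m}$ for $k\ge N$. By induction, $h_k/z_N^k$ is bounded below by a positive constant. Since $h_k\le r_{N-1}^{-k}$, we obtain $z_N\le1/r_{N-1}$.

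To decide equality, insert $h_{k+1}=h_k/r_k$ into (13). This gives Kaluza's identity

$$c_{k+1}=\sum_{m=1}^kc_mh_{k-m}\Big(\frac1{r_k}-\frac1{r_{k-m}}\Big),\qquad k\ge1,$$

in which every term is non-negative.

If $p_1=\dots=p_{N-1}=0$, then $c_2=\dots=c_N=0$ and $z_N=1/r_0=1/r_{N-1}$.

Otherwise, let $p_d>0$ with $1\le d<N$. For $k=d$, the term $m=1$ is positive. For $k>d$, the term $m=k$ is positive by induction. Thus $c_{N+1}>0$, and the extended distribution satisfies $z_N<z_{N+1}\le1/r_N=1/r_{N-1}$.

(b) Since $r_i\to p_\infty$, both bounds in (a) tend to $1/p_\infty$.

(c) Join the two distributions by the tails $r_i^{1-t}(r_i')^{t}$, $0\le t\le1$, and let a dot denote $d/dt$. Work modulo $y^{N+1}$ with $h(y)=\sum h_ky^k$ and $c(y)=1-1/h(y)$. Then $\dot c=\dot h\,(1-c)^2$ and

$$\dot h(y)=\sum_{i=0}^{N-1}\log\frac{r_i}{r_i'}\;\sum_{k>i}h_ky^k .$$

By (13), the coefficient of $y^k$ in $(1-c)\sum_{l>i}h_ly^l$ is zero for $k\le i$, and equals $\sum_{l=0}^ih_lc_{k-l}\ge0$ for $k>i$. Hence $\dot h\,(1-c)=\sum_kg_ky^k$ with all $g_k\ge0$, and

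$$\sum_{m=1}^N\dot c_my^m=\sum_{k=1}^Ng_ky^k\Big(1-\sum_{l=1}^{N-k}c_ly^l\Big).$$

At $y=1/z_N$, every bracket is non-negative by (14). Differentiating $\sum_mc_mz_N^{-m}=1$ now gives $\dot z_N\ge0$. ∎
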